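# On the role of the choice rule in learning to coordinate with bounded rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who adopt a technology or join a collective task respond to their neighbors, and they do so imperfectly. Under Log Linear Learning, every new link raises the long-run probability that all agents choose the optimal action, a form of the "Wisdom of Crowds." We show that this guarantee characterizes log-linear behavior. We consider binary network coordination games in which all agents switch actions according to the same positive, continuous, nondecreasing function of the payoff gain. We prove that added links are harmless for all connected networks, rationality levels and task difficulties if and only if the log-odds of switching are linear in the gain. For every other rule whose switching probability tends to zero for large losses, the failure is complete: for suitable rationality and difficulty, adding links can take the probability of success from arbitrarily near one to arbitrarily near zero. Finally, for Gaussian and Laplace noise, added links can divide this probability by any factor at every positive rationality level, provided the two actions are close enough in merit.

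## I. Introduction

Groups of people and machines often have to agree on an action through local interactions. Their members make mistakes, and a designer who cannot improve the members may still be able to improve the network. A basic question is whether connectivity can substitute for rationality.

The standard model for this question is Log Linear Learning (LLL) [1], [2], for which the effect of the network on the speed of coordination is well studied [3]. Zhang and Vasconcelos [4] considered accuracy at finite rationality. They proved that every added link increases the stationary probability of coordinating on the optimal equilibrium. Wang, Akyol and Vasconcelos [5] developed this into a trade-off between connectivity and the rationality needed for reliable coordination. Both works rely on the Gibbs form of the stationary law under LLL.

LLL is only one model of bounded rationality. Experiments support the broader premise that costlier mistakes are rarer [6], and the form of the noise can affect long-run behavior [7], [8]. Under uniform mistakes, the set of selected equilibria can depend on the network [9]. Still, much of the theory is robust. Blume [10] showed that a wide class of rules based on payoff differences selects the risk-dominant equilibrium under global interaction. Pęski [11] and Newton [12] obtained selection results on general networks. These works ask which equilibrium is selected. To our knowledge, it has not been determined which rules guarantee that more connectivity improves accuracy. Existing characterizations of logit choice, such as [13], rest on axioms about individual decisions.

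In this paper, we answer this question for positive, continuous, nondecreasing choice rules shared by all agents. Suppose that the rule is not log-linear and that its switching probability tends to zero for large losses. Then, for suitable parameters, adding links turns almost certain success into almost certain failure (Theorem 1). This holds however close the rule is to logit. We deduce that the log-linear rules are exactly those under which links never hurt (Theorem 2). For Gaussian and Laplace noise, links can hurt at every positive rationality level when the task difficulty is near its threshold (Theorem 3).

Outside the log-linear class, the dynamics are generally not reversible. Our tools are classical: monotone coupling [14], the Markov chain tree theorem [15], mistake counting as in [16], Hyers' limiting argument [17], and exponential tilting. The contribution lies in networks that detect a departure from log-linearity and amplify it.

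## II. Problem setup

### A. Coordination games over networks

Let $\mathcal G=([N],\mathcal E)$ be a simple undirected graph, and let $\mathcal N_i$ be the set of neighbors of agent $i$. As in [4], agent $i$ plays $a_i\in\{0,1\}$ and receives

$$U_i(a)=a_i\sum_{j\in\mathcal N_i}(a_j-q),$$

where $q=\theta/N$ is the task difficulty per agent. The game has the exact potential

$$\Phi(a)=\sum_{\{i,j\}\in\mathcal E}\big(a_ia_j-q(a_i+a_j)\big).$$

We take $0<q<1/2$, so that the optimal profile is $\mathbf 1$. The range $1/2<q<1$ follows by exchanging the actions. We write $\mathcal G\subset\mathcal G'$ when $\mathcal G'$ has the same agents and additional links.

### B. Choice rules

**Definition 1.** A *choice rule* is a continuous nondecreasing function $\phi:\mathbb R\to(0,1]$. Its *log-odds* are

$$L(u):=\log\frac{\phi(u)}{\phi(-u)}.$$

The rule is *log-linear* if $L(u)=bu$ for some $b\ge0$ and all $u$.

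At each step, a uniformly chosen agent switches action with probability $\phi(\beta g)$. Here $g$ is its payoff gain from switching, and $\beta>0$ is the rationality level. LLL corresponds to $\phi(u)=1/(1+e^{-u})$. The Metropolis rule $\min\{1,e^u\}$ is also log-linear. The *probit* and *Laplace* rules, where $\phi$ is the standard normal or Laplace distribution function, are not.

The chain has a unique stationary law $\mu_{\mathcal G}$, which is continuous in $(\beta,q)$. We call $\mu_{\mathcal G}(\mathbf 1)$ the *probability of success*, and $\mu_{\mathcal G}(a_i=1)$ the *accuracy* of agent $i$.

We work in continuous time, which leaves $\mu_{\mathcal G}$ unchanged. Call $2a_j-1$ the *spin* of agent $j$, and put

$$J:=\beta/2,\qquad t:=\beta(1/2-q),\qquad s_i:=\sum_{j\in\mathcal N_i}(2a_j-1).$$

Agent $i$ switches up at rate $\phi(h_i)$ and down at rate $\phi(-h_i)$, where

$$h_i=Js_i+t|\mathcal N_i|.\tag{1}$$

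Our range of $q$ corresponds to $0<t<J$. We also use $t=0$ in intermediate steps.

The next statement is known. Its first part is the argument of [4, Theorem 2].

**Proposition 1.** *Under a log-linear rule, adding a link lowers neither the probability of success nor any agent's accuracy.*

*Proof.* Detailed balance gives $\mu_{\mathcal G}\propto e^{b\beta\Phi}$. Each link's term in $\Phi$ is largest at $(1,1)$. Hence a new link cannot increase any term of $1/\mu_{\mathcal G}(\mathbf 1)=\sum_a e^{b\beta(\Phi(a)-\Phi(\mathbf 1))}$.

In terms of spins, $\mu_{\mathcal G}$ is an Ising measure, and each link adds a nonnegative coupling and nonnegative fields. By Griffiths' inequalities [18], the mean spins of such a measure are nondecreasing in all couplings and fields. ∎

### C. Three tools

*Comparison* [14, Ch. III]. Suppose that, whenever $a\ge a'$, every $h_i(a)$ in one system is at least $h_i(a')$ in another. Then the systems can be coupled so that the first stays above the second. In particular, holding some agents at $1$ can only raise the others.

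*Passage rates.* For an irreducible chain with rates $Q$ and stationary law $\nu$, define

$$\Gamma(x,y):=\sum_{x'\ne x}Q(x,x')\,\mathbb P_{x'}(\text{hit }y\text{ before }x).$$

Passages from $x$ to $y$ alternate with passages from $y$ to $x$, so

$$\nu(x)\Gamma(x,y)=\nu(y)\Gamma(y,x).\tag{2}$$

On a fixed network, $\Gamma(x,y)$ is at least a constant times the product of the rates along any self-avoiding path from $x$ to $y$.

*Tree theorem* [15, Ch. 6]. The probability $\nu(x)$ is proportional to $\sum_{\mathcal T}w_x(\mathcal T)$. The sum is over spanning trees of the hypercube of profiles, and $w_x(\mathcal T)$ is the product of the rates when $\mathcal T$ is oriented toward $x$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $\beta$.

## III. Anchored networks

An *anchored network* $H$ is a connected network of agents together with one or more extra vertices of degree one, called *anchors*, that are held at $1$. Let $\nu_H$ be the stationary law of its agents. We first show that anchors can be built from ordinary agents.

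**Lemma 1.** *Suppose that*

$$\liminf_{u\to\infty}u\,\phi(-u)=0.\tag{3}$$

*Fix $\beta>0$, $q\in(0,1/2)$ and $k\ge1$. Form a connected network by identifying the anchors of $k$ copies of $H$ with distinct members of a clique of size $m$. Along a sequence $m\to\infty$ that does not depend on $H$, the whole clique plays $1$ with probability tending to one, and the law of the copies tends to $\nu_H^{\otimes k}$.*

*Proof.* If $j$ other members of the clique play $1$, a member has $h\ge\beta(j-qm)$. Compare the clique with the system in which equality holds. There the number $i$ of zeros is a birth–death chain with stationary weights

$$\binom mi\exp\Big(-\sum_{l=1}^iL(\beta x_l)\Big),\qquad x_l=(1-q)m-l.$$

Let $i_0=\lfloor(1-2q)m\rfloor-1$. For $l\le i_0$ we have $x_l\ge qm$. For $l>i_0$ we have $x_l+x_{m+i_0+1-l}\ge0$. Since $L$ is odd and nondecreasing, the terms with $l>i_0$ have a nonnegative total. They are nonincreasing, so their partial sums are nonnegative too.

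With $\zeta=e^{-L(\beta qm)}$, the weights with $i\ge1$ therefore sum to at most

$$(1+\zeta)^m-1+2^m\zeta^{i_0}.$$

By (3), $m\zeta\to0$ along a sequence, and then this bound tends to zero.

Apply the stationarity equations to functions of the copies alone. The rates are bounded, and they equal the anchored rates when the clique plays $\mathbf 1$. Thus every limit law is stationary for $k$ independent copies of $H$. ∎

**Definition 2.** A rule is *fragile* if, for every $K$, there are parameters $0\le t<J$, anchored networks $H\subset H'$ with the same anchors, and an agent $i$ such that

$$\nu_{H'}(a_i=0)>K\big(1-\nu_H(\mathbf 1)\big).\tag{4}$$

By continuity, we may always take $t>0$ in (4).

## IV. Learning with a rule that is not log-linear

We show in two steps that a rule with $\phi(-\infty)=0$ is either fragile or log-linear. Three small networks detect unbounded departures from linearity. A larger construction detects bounded ones.

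### A. Unbounded departures from linearity

**Lemma 2.** *If $\phi(-\infty)=0$ and $\phi$ is not fragile, then $L(u)-bu$ is bounded for some $b>0$.*

*Proof.* Take $t=0$, let $J\to\infty$, and write $\alpha_j=\phi(-jJ)$. Call a switch *free* if it does not lower the agent's payoff. Free switches have rate at least $\phi(0)$.

Let $H$ be the path $1,2,\dots,n$ with one anchor at agent $1$. From any profile $x\ne\mathbf 1$, raising the zeros in increasing order uses only free switches. Hence $\Gamma(x,\mathbf 1)\gtrsim1$, while $\Gamma(\mathbf 1,x)\le n\alpha_1$. By (2), $1-\nu_H(\mathbf 1)\lesssim\alpha_1$.

Consider the following three networks $H'\supset H$.

| $n$ | Added links | Order of switches from $\mathbf 1$ to $\mathbf 0$ | $\Gamma(\mathbf 1,\mathbf 0)\gtrsim$ | $\Gamma(\mathbf 0,\mathbf 1)\lesssim$ |
|---|---|---|---|---|
| 3 | 13 | 3, 2, 1 | $\alpha_2$ | $\alpha_1$ |
| 4 | 13, 24 | 3, 4, 2, 1 | $\alpha_3$ | $\alpha_1^2+\alpha_2$ |
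| 6 | 13, 14, 35 | 6, 5, 4, 3, 2, 1 | $\alpha_1^3$ | $\alpha_1^3+\alpha_2$ |

The lower bounds follow from the listed orders. In the first two rows, all switches after the first are free. In the third, three switches of rate $\alpha_1$ are followed by three free ones.

For the upper bounds, identify a profile with its set of ones.

- For $n=3$, the total rate out of $\emptyset$ is at most $3\alpha_1$.
- For $n=4$, agent $1$ switches from $\emptyset$ at rate $\alpha_1$, and the others at rate at most $\alpha_2$. From $\{1\}$, the return is free and every other switch has rate at most $\alpha_1$.
- For $n=6$, the moves $\emptyset\to\{6\}\to\{5,6\}$ have rate $\alpha_1$, and their reverses are free. All other moves from $\emptyset$ or $\{6\}$ have rate at most $\alpha_2$. All other moves from $\{5,6\}$ have rate at most $\alpha_1$.

In the last case, let $g_1$ and $g_2$ be the probabilities of reaching $\mathbf 1$ before $\emptyset$ from $\{6\}$ and $\{5,6\}$. Then $g_1\lesssim\alpha_1g_2+\alpha_2$ and $g_2\le g_1+O(\alpha_1)$. So $g_1\lesssim\alpha_1^2+\alpha_2$, which gives the stated bound.

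Since $\phi$ is not fragile, every agent of $H'$ plays $0$ with probability $O(\alpha_1)$. Thus $\nu_{H'}(\mathbf 1)\to1$ and $\nu_{H'}(\mathbf 0)\lesssim\alpha_1$. By (2),

$$\Gamma(\mathbf 1,\mathbf 0)\lesssim\alpha_1\Gamma(\mathbf 0,\mathbf 1).$$

The first row gives $\alpha_2\lesssim\alpha_1^2$. The second then gives $\alpha_3\lesssim\alpha_1^3$. The third gives $\alpha_1^2\lesssim\alpha_2$, because $\alpha_1\to0$.

For $u\ge0$ we have $L(u)=-\log\phi(-u)+O(1)$. Hence, for some $C$ and all $u\ge0$,

$$|L(2u)-2L(u)|\le C,\qquad L(3u)\ge3L(u)-C.$$

The limit $\psi(u)=\lim_j2^{-j}L(2^ju)$ therefore exists and satisfies $|\psi-L|\le C$. It is nondecreasing, with $\psi(2u)=2\psi(u)$ and $\psi(3u)\ge3\psi(u)$.

The numbers $3^i2^j$, with integers $i\ge0$ and $j$ of either sign, are dense in $(0,\infty)$. Approximating from below gives $\psi(\lambda u)\ge\lambda\psi(u)$ for all $\lambda,u>0$. So $\psi(u)=bu$. Finally, $b>0$ because $L$ is unbounded. ∎

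### B. Bounded departures from linearity

An agent of even degree can face evenly split neighbors, and its choice then depends on $L$ at a moderate argument. An agent of odd degree never faces such a split. The next construction uses added links to change the parities of many influential agents.

**Lemma 3.** *Let $L(u)=bu+r(u)$, where $b>0$ and $r$ is bounded and not identically zero. Then $\phi$ is fragile.*

*Proof.* Let $R=\sup|r|$. Since $r$ is odd, there is $z>0$ with $r(z)\ne0$. Choose an even $d\ge12$ so large that $t:=z/(2d+3)$ satisfies

$$bt+|r(z\pm t)-r(z)|\le|r(z)|/4.\tag{5}$$

*Step 1: the networks.* Take *hubs* $1,\dots,n$, with $n\ge6$ even, and one anchor at hub $1$. Define three nested skeletons:

- $S_2$ has all links $\{i,i+2\}$, together with $\{1,2\}$ and $\{n-1,n\}$. It is a cycle.
- $S_3$ also has $\{i,i+1\}$ for every odd $i$.
- $S_4$ also has $\{i,i+1\}$ for every $i$.

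Counting the anchor, hub $i$ has skeleton degree $\kappa_i\in\{2,3,4\}$. In $S_\kappa$, all but at most four hubs have $\kappa_i=\kappa$.

Obtain $H_\kappa$ by attaching $d$ *petals* to each hub of $S_\kappa$. A petal is a pair of new agents forming a triangle with the hub. Then $H_2\subset H_3\subset H_4$.

The *energy* $D(a)$ is the number of links whose ends disagree. The *pattern* $\sigma$ is the vector of hub actions, and $c(\sigma)$ is the number of disagreeing skeleton and anchor links. A petal is *settled* if both its agents agree with the hub. Thus

$$D(a)=c(\sigma)+2\cdot\#\{\text{unsettled petals}\}.$$

From any profile, all petals can be settled without raising the energy. Also, $D(\mathbf 1)=0$, $D(\mathbf 0)=1$, and all other profiles have $D\ge2$. Nonconstant patterns have $c\ge2$.

*Step 2: reduction to a path.* Fix $n$ and let $J\to\infty$. A switch $a\to a'$ has rate $\asymp e^{-bJ(D(a')-D(a))^+}$. Define its *height* to be $\max\{D(a),D(a')\}$. Then

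$$w_x(\mathcal T)\asymp\exp\Big(-bJ\Big[\sum_{e\in\mathcal T}\operatorname{height}(e)-\sum_aD(a)+D(x)\Big]\Big).$$

It follows that $\nu(x)\asymp e^{-bJD(x)}$, and so

$$\nu(\mathbf 1)\to1,\qquad 1-\nu(\mathbf 1)\sim\nu(\mathbf 0).\tag{6}$$

Moreover, only trees of minimum total height contribute to leading order. Let $\mathcal P$ be the path from $\mathbf 0$ to $\mathbf 1$ in such a tree. Then

$$\log\frac{w_{\mathbf 1}(\mathcal T)}{w_{\mathbf 0}(\mathcal T)}=\sum_{\mathcal P}\pm L(h),\tag{7}$$

where $h$ belongs to the switching agent and the sign is positive for upward switches. It suffices to estimate (7) uniformly over these trees.

We use the *minimax property* of minimum spanning trees: between any two of its profiles, $\mathcal P$ has the smallest maximum energy among all connecting paths.

*Step 3: the shape of the path.* We can raise the hubs in the order $1,\dots,n$, keeping $c\le3$. For each hub, raise half of its petals, then the hub, then the other half. This route has energy at most $d+3$, and hence so does $\mathcal P$.

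Consider a hub switch. Let $c$ and $c'$ be the values of $c(\sigma)$ with this hub at $0$ and at $1$. Suppose it has $k_0$ petals at $(0,0)$, $k_1$ at $(1,1)$ and $k_*$ mixed, and that $g$ petals of other hubs are unsettled. The two energies are

$$c+2(k_1+k_*+g),\qquad c'+2(k_0+k_*+g).\tag{8}$$

Their mean is $d+(c+c')/2+k_*+2g$. So every hub switch has height above $10$. Those on $\mathcal P$ have $g\le1$ and $c+c'\le6$.

Now take a stretch of $\mathcal P$ between consecutive hub switches made by different hubs. Any two of its profiles can be joined, through the settled profile, without exceeding the larger of their energies. By the minimax property, the energy along the stretch is first nonincreasing and then nondecreasing.

A petal unsettled at the minimum is therefore unsettled at both ends. Since the two hubs differ and $g\le1$, there are at most two such petals. So the stretch contains a profile of energy at most $10$.

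Cut $\mathcal P$ at one such profile in every such stretch, and regard $\mathbf 0$ and $\mathbf 1$ as cut points too. Each resulting *piece* contains switches of exactly one hub. The cut points have distinct patterns, since two with the same pattern could be joined at energy at most $10$. Thus each piece joins two adjacent patterns.

The ends of a piece can also be joined using a single switch of least possible height between these patterns, without exceeding that height. By the minimax property, every hub switch in the piece has this least height. In particular, it has $g=0$.

Consider a piece other than the first and last. Its patterns are nonconstant, so $c,c'\ge2$. If $\{c,c'\}=\{2,4\}$, both energies in (8) are even and must equal $d+3$, which is odd. Hence $|c-c'|\le1$.

The least height is at most $d+\max\{c,c'\}$. By (8), $k_1+k_*\le d/2$ and $k_0+k_*\le d/2$. So every hub switch outside the first and last pieces satisfies

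$$k_0=k_1=d/2,\qquad k_*=0,\qquad s_i=c-c'\in\{-1,0,1\}.\tag{9}$$

The first and last pieces have at most $4^d$ hub switches each, since $g=0$ and $\mathcal P$ is self-avoiding.

*Step 4: the sum along the path.* From now on, $O(1)$ is uniform in $n$ and $J$.

The linear part of (7) telescopes to $b\beta$ times a potential difference. In $\sum\pm h$, the anchor link contributes $J+t$. Each of the other $3dn+\kappa n/2+O(1)$ links contributes $2t$. Thus

$$b\sum_{\mathcal P}\pm h=bJ+nbt(6d+\kappa)+O(1).$$

For the remainder, consider a petal with $j$ ones whose hub plays $x$. Define $f$ by $f(0,0)=f(1,2)=0$ and

$$f(x,j+1)-f(x,j)=r\big(2t+2J(x+j-1)\big),\qquad j=0,1.$$

Then $|f|\le2R$. The sum of $f$ over all petals vanishes at $\mathbf 0$ and at $\mathbf 1$. We may therefore subtract its increments from the terms of $\sum\pm r(h)$ without changing the total.

After this subtraction, petal switches contribute zero. Each hub switch contributes at most $(4d+1)R$ in absolute value. A switch satisfying (9) contributes

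$$\pm\big[\omega+r\big(Js_i+z+(\kappa_i-3)t\big)\big],\tag{10}$$

where $\omega=\frac d2\big(f(0,2)-f(1,0)\big)$ is the same for all three networks. Put

$$\rho_2=r(z-t),\qquad\rho_4=r(z+t),$$

$$\rho_3=\frac{r(J+z)-r(J-z)}2,\qquad\hat\rho=\frac{r(J+z)+r(J-z)}2.$$

In (9), $s_i=0$ when $\kappa_i$ is even, and $s_i=\pm1$ when $\kappa_i=3$. So (10) equals $\pm(\omega+\rho_{\kappa_i}+s_i\hat\rho)$. This is the increment of

$$\Psi(\sigma)=\sum_i\sigma_i(\omega+\rho_{\kappa_i})-\hat\rho\,c(\sigma).$$

These increments telescope, and the first and last pieces cause an error of $O(1)$. Hence, for each $n$ and all sufficiently large $J$,

$$\log\frac{\nu_{H_\kappa}(\mathbf 1)}{\nu_{H_\kappa}(\mathbf 0)}=bJ+n\big(6bdt+\omega+b\kappa t+\rho_\kappa\big)+O(1).\tag{11}$$

*Step 5: the harmful links.* Passing from $H_\kappa$ to $H_{\kappa+1}$ changes (11) by $n(bt+\rho_{\kappa+1}-\rho_\kappa)+O(1)$.

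If $r(z)>0$, there are arbitrarily large $J$ with $\rho_3\le r(z)/2$, since otherwise $r$ would be unbounded. Use these $J$ and the pair $H_2\subset H_3$. If $r(z)<0$, there are likewise arbitrarily large $J$ with $\rho_3\ge r(z)/2$. Use these and the pair $H_3\subset H_4$.

In both cases, (5) shows that the change is at most $-n|r(z)|/4+O(1)$. By (6), inequality (4) holds once $n$, and then $J$, are large enough. ∎

### C. The Wisdom of Crowds characterizes log-linear rules

**Theorem 1.** *Let $\phi$ be a choice rule that is not log-linear, with $\phi(-\infty)=0$. For every $\varepsilon\in(0,1)$, there are $\beta>0$, $q\in(0,1/2)$ and connected networks $\mathcal G\subset\mathcal G'$ such that*

$$\mu_{\mathcal G}(\mathbf 1)>1-\varepsilon\qquad\text{and}\qquad\mu_{\mathcal G'}(\mathbf 1)<\varepsilon.$$

*Moreover, some agent is less accurate in $\mathcal G'$ than in $\mathcal G$.*

*Proof. Case 1: condition (3) holds.* By Lemmas 2 and 3, $\phi$ is fragile. Let $A=\log(2/\varepsilon)$, and take a pair satisfying (4) with $t>0$ and $K=2(A+1)/\varepsilon$. Write

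$$p=1-\nu_H(\mathbf 1),\qquad p'=\nu_{H'}(a_i=0),\qquad k=\lceil A/p'\rceil.$$

Then $(1-p')^k\le\varepsilon/2$ and $kp\le(A+1)p/p'<\varepsilon/2$. Lemma 1, applied to $k$ copies of $H$ and of $H'$, gives all the claims.

*Case 2: condition (3) fails.* Then $u^2\phi(-u)\to\infty$. Let $u_l$ minimize this function on $[l,\infty)$. We have

$$\phi(-\lambda u_l)\ge\lambda^{-2}\phi(-u_l),\qquad\lambda\ge1.$$

Take $q=3/7$ and $\beta=7u_l$, and let $l\to\infty$. Payoff differences are multiples of $1/7$. On a fixed network, every switch that is not free, which we call a *mistake*, therefore has rate $\asymp\alpha:=\phi(-u_l)\to0$.

Let $\mathcal G$ consist of a center and $k\ge2$ paths $1,\dots,5$, each joined to the center at agent $1$. Let $\mathcal B$ contain the profiles with at most one zero, and those whose zeros are agents $4$ and $5$ of a single path.

Free switches never leave $\mathcal B$, and they lead from every profile in $\mathcal B$ to $\mathbf 1$. For $x\in\mathcal B\setminus\{\mathbf 1\}$, this gives $\Gamma(\mathbf 1,x)\lesssim\alpha$ and $\Gamma(x,\mathbf 1)\gtrsim1$. For $x\notin\mathcal B$, it gives $\Gamma(\mathbf 1,x)\lesssim\alpha^2$. Also $\Gamma(x,\mathbf 1)\gtrsim\alpha$, because the paths can follow freely once the center plays $1$. By (2), $\mu_{\mathcal G}(\mathbf 1)\to1$ for each fixed $k$.

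Form $\mathcal G'$ by adding the links $13$, $14$, $15$ and $25$ to every path. Consider one modified path, with the center replaced by an anchor. From $\mathbf 1$, mistakes by agents $1$ and $2$ let agents $3,4,5$ follow freely. So $\Gamma(\mathbf 1,\mathbf 0)\gtrsim\alpha^2$.

When at most one of the five agents plays $1$, all five strictly prefer $0$. So $\Gamma(\mathbf 0,\mathbf 1)\lesssim\alpha^2$. By (2), $\nu(\mathbf 1)\le1-c_0$ for some $c_0>0$ independent of $k$ and $l$.

By comparison, $\mu_{\mathcal G'}(\mathbf 1)\le(1-c_0)^k$, and some agent plays $0$ with probability at least $c_0/5$. Choose $k$ and then $l$ large. ∎

**Theorem 2.** *For a choice rule $\phi$, the following are equivalent.*

1. *The rule is log-linear.*
2. *For all $\beta>0$ and $q\in(0,1/2)$, adding a link to a connected network never lowers the probability of success.*
3. *For all $\beta>0$ and $q\in(0,1/2)$, adding a link to a connected network never lowers any agent's accuracy.*

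*Proof.* By Proposition 1, the first statement implies the others. Suppose $\phi$ is not log-linear. Since links can be added one at a time, it suffices to find a harmful set of links. Theorem 1 provides one if $\phi(-\infty)=0$.

Otherwise $0<\phi(-\infty)<\phi(\infty)$, because constant rules are log-linear. Take $q=2/5$ and compare the cycle $C_4$ with the clique $K_4$. As $\beta\to\infty$, improving switches have limiting rate $\phi(\infty)$, and the others have limiting rate $\phi(-\infty)$. Both limiting chains are irreducible.

An agent prefers $1$ in $C_4$ when at least one of its two neighbors plays $1$. In $K_4$, it needs two of its three neighbors. Hence the limiting chains can be coupled with the cycle above the clique.

The coupled pair can reach $(\mathbf 1,\mathbf 1)$ from anywhere. From there, agents $2,3,4$ can fall in both networks and then rise, in that order, in the cycle only. So the pair $(\mathbf 1,(1,0,0,0))$ has positive stationary probability. The probability of success and the accuracy of agent $2$ are thus strictly larger in $C_4$. Both inequalities persist for large finite $\beta$. ∎

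The design objective in [4] is $\beta^{\min}_{\mathcal G}(\delta)$, the least rationality at which the probability of success reaches $1-\delta$. Under Gaussian noise, three links can increase it without bound.

**Corollary 1.** *For the probit rule, there are $\delta,\beta_0>0$ with the following property. For every $B$, there are $q\in(0,1/2)$ and connected networks $\mathcal G\subset\mathcal G'$, differing by three links, with $\beta^{\min}_{\mathcal G}(\delta)\le\beta_0$ and $\beta^{\min}_{\mathcal G'}(\delta)>B$.*

*Proof.* Use the six-agent pair $H\subset H'$ of Lemma 2 at $q=1/2$. For the probit rule, $\alpha_2=o(\alpha_1^3)$. The table and (2) give $\nu_{H'}(\mathbf 0)\gtrsim\nu_{H'}(\mathbf 1)$ for large $\beta$. By compactness, there is $\delta>0$ with $\nu_{H'}(\mathbf 1)\le1-2\delta$ for all $\beta\ge0$.

Choose $\beta_0$ with $\nu_H(\mathbf 1)>1-\delta$. For $q$ slightly below $1/2$, this still holds, and $\nu_{H'}(\mathbf 1)<1-\delta$ for all $\beta\le B$. Apply Lemma 1 at $\beta_0$ with $k=1$. By comparison, $\mu_{\mathcal G'}(\mathbf 1)\le\nu_{H'}(\mathbf 1)$ at every $\beta$. ∎

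**Remark 1.** Under Gaussian noise with large $\beta$, three small mistakes are likelier than one mistake of twice the size. In the six-agent network, transitions in both directions therefore start at the end far from the anchor. The three added links make the group follow an agent who does not hear the anchor.

## V. Harmful links at a fixed rationality level

Theorem 1 allows $\beta$ to depend on $\varepsilon$. We now fix $\beta$, which may be arbitrarily small. The idea is that a hub with many petals responds to its other neighbors log-linearly, with a sensitivity determined by the petals.

### A. Hubs with many petals

Let $q=1/2$. A *petal of size* $j\in\{1,2\}$ consists of $j$ new agents forming a clique with a hub. Define

$$\gamma_j:=\frac{L(jJ)}{2j}.$$

We will assume that

$$\gamma_j>0\quad\text{and}\quad\sum_{x=0}^\infty e^{\gamma_jx}\phi(-Jx)<\infty,\qquad j=1,2.\tag{12}$$

Fix a finite *core* network, in which some vertices may be held at $0$ or $1$. Declare some of its other agents to be hubs, and attach $d$ petals of size $j$ to each, with $d$ even. Let $\nu$ be the stationary law.

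For a pattern $\sigma$, let $\pi_\sigma$ be the stationary law of the other agents when the hubs are held at $\sigma$. Under $\pi_\sigma$, the petals are independent of one another and of the remaining core agents, whose law does not depend on $d$. Let $\hat s_i$ be the total spin of the core neighbors of hub $i$.

**Lemma 4.** *Assume (12) and write $\gamma=\gamma_j$. There are constants $\Theta_i>0$ such that, as $d\to\infty$, the law of the pattern tends to the stationary law $\bar\nu$ of the chain in which hub $i$ switches at rate*

$$\Theta_i\,\mathbb E_{\pi_\sigma}\big[e^{(1-2\sigma_i)\gamma\hat s_i}\big].\tag{13}$$

*Moreover, $\nu(\mathbf 1)/\pi_{\mathbf 1}(\mathbf 1)\to\bar\nu(\mathbf 1)$.*

*Proof.* In the *held process*, the hubs stay fixed, and we record an *attempt* whenever one of them would have switched. It agrees with the true process until the first attempt.

Put $T=d^2$. The held process consists of $O(d)$ independent chains of bounded size. From any start, its law at any time at least $T$ is within a factor $1+o(1)$ of $\pi_\sigma$, uniformly over profiles.

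*Step 1: the attempt rate.* Hold a hub at $1$, and let $\xi$ be the total spin of one petal. Its birth–death equations give $\mathbb P(\xi=j)/\mathbb P(\xi=-j)=e^{2j\gamma}$. Tilting the petal's law by $e^{-\gamma\xi}$ therefore makes it symmetric under exchange of the actions. Also $M:=\mathbb Ee^{-\gamma\xi}<1$.

Let $\Sigma$ be the total spin of the hub's petals, and let $\tilde{\mathbb P}$ be their tilted law. For a fixed integer $s$,

$$\mathbb E\,\phi(-J(\Sigma+s))=M^de^{-\gamma s}\sum_{x\in\mathbb Z}e^{\gamma x}\phi(-Jx)\,\tilde{\mathbb P}(\Sigma=x-s).$$

Put $\lambda=M^dd^{-1/2}$. By the local central limit theorem, (12) and dominated convergence, this is asymptotic to $\lambda\Theta e^{-\gamma s}$. The constant $\Theta>0$ depends on $s$ only through its parity, and the parity of $\hat s_i$ is fixed.

The case of a hub at $0$ is symmetric. So the equilibrium attempt rate $\lambda_i(\sigma)$ is asymptotic to $\lambda$ times (13).

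Let $\tilde\pi$ be $\pi_\sigma$ with the petals of hub $i$ given the symmetric law. Since $e^{\gamma x}\phi(-Jx)$ is bounded, the profile seen at an equilibrium attempt of hub $i$ has density $O(\sqrt d)$ relative to $\tilde\pi$.

*Step 2: three estimates.*

(a) *After an equilibrium attempt, whether or not the switch is carried out, another attempt occurs within time $2T$ with probability $o(1)$.*

A petal started from the symmetric law has, at every positive time, a mean spin strictly of its hub's sign. Indeed, comparison and $L(jJ)>0$ make the mean strictly larger with the hub at $1$ than at $0$, and the two means are opposite. The same holds in equilibrium. So the mean is bounded away from zero after any time $\eta>0$.

By (12), $\phi(-u)$ decays exponentially. Hoeffding's inequality then makes the expected attempt rate of hub $i$ exponentially small in $d$ after time $\eta$. Under $\tilde\pi$, the other hubs have expected attempt rates $O(\lambda)$ at all times. The expected number of attempts is thus at most $\eta+o(1)$, even after allowing for the density $O(\sqrt d)$. Let $\eta\to0$.

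(b) *From any profile, no hub switches during the next $2T$ time units with probability bounded away from zero.*

With probability bounded below, no hub is selected to revise during a fixed long interval. After it, every petal in the held process has a mean spin of its hub's sign, bounded away from zero. Apply Hoeffding's inequality as in (a).

(c) *At any given time after an equilibrium attempt, all agents other than hubs play $1$ with probability $O(\sqrt d)\,\pi_{\mathbf 1}(\mathbf 1)$, whatever the hubs do.*

This follows from the density bound. The law $\tilde\pi$ lies stochastically below $\pi_{\mathbf 1}$, and holding all hubs at $1$ can only raise the other agents.

*Step 3: switch frequencies.* Run the true process in stationarity, and write $\nu[\sigma]$ for the probability of pattern $\sigma$. Call a hub switch *leading* if no hub switched during the preceding $2T$ time units.

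Start a held process from the profile at time $-2T$. A leading switch at time $0$ is an attempt of this process. Hence, profile by profile, leading switches out of $\sigma$ have at most $(1+o(1))\nu[\sigma]$ times the equilibrium attempt frequency. Their total frequency is $O(\lambda)$.

By (a), leading switches followed by another switch within $2T$ have frequency $o(\lambda)$. By (b), the number of further switches before a gap of length $2T$ has bounded mean. So switches that are not leading have frequency $o(\lambda)$.

For the lower bound, the pattern at time $-2T$ is $\sigma$, with no attempt before $-T$, with probability $\nu[\sigma]-O(T\lambda)$. Given this event, the held attempt rate of hub $i$ at time $0$ is $(1+o(1))\lambda_i(\sigma)$.

We must discard attempts that have a predecessor in $[-T,0)$. On this interval, the law of the held process is within a factor $1+o(1)$ of equilibrium. In equilibrium, attempts with a predecessor within $T$ are exactly as frequent as attempts with a successor within $T$. By (a), this frequency is $o(\lambda)$.

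Thus hub $i$ switches out of $\sigma$ with frequency $\nu[\sigma]\lambda_i(\sigma)+o(\lambda)$. Each pattern is entered as often as it is left. Dividing by $\lambda$ shows that every limit of $\nu[\cdot]$ is stationary for (13).

*Step 4: the probability of success.* Note that $\pi_{\mathbf 1}(\mathbf 1)\ge e^{-O(d)}$. Consider the event that the profile at time $0$ is $\mathbf 1$ and some hub switched during $[-2T,0]$.

By (c), the part of this event with a leading switch in $[-T^2,0]$ has probability $O(T^2\lambda\sqrt d)\,\pi_{\mathbf 1}(\mathbf 1)$. On the remaining part, every interval of length $2T$ in $[-T^2,-2T]$ contains a hub switch. By (b), this has probability $e^{-\Omega(T)}$. Both bounds are $o(\pi_{\mathbf 1}(\mathbf 1))$.

If no hub switched, use the held process as in Step 3. The event that the pattern at $-2T$ is $\mathbf 1$, no attempt occurs before $-T$, and the held profile at $0$ is $\mathbf 1$ has probability $(\nu[\mathbf 1]+o(1))\pi_{\mathbf 1}(\mathbf 1)$. By (c), excluding attempts in $[-T,0]$ removes only $O(T\lambda\sqrt d)\,\pi_{\mathbf 1}(\mathbf 1)$. ∎

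### B. Hubs of different sensitivities

**Theorem 3.** *Fix a choice rule and $\beta>0$ such that (12) holds and $L(\beta)\ne2L(\beta/2)$. For every $\varepsilon\in(0,1/2)$ and every $q<1/2$ sufficiently close to $1/2$, there are connected networks $\mathcal G\subset\mathcal G'$ with*

$$\mu_{\mathcal G'}(\mathbf 1)<\varepsilon\,\mu_{\mathcal G}(\mathbf 1).$$

*Moreover, some agent's accuracy falls from above $1-\varepsilon$ to below $1/2+\varepsilon$. The hypotheses hold at every $\beta>0$ for the probit and Laplace rules.*

*Proof.* The numbers $\gamma_1$ and $\gamma_2$ differ. Call the smaller one $\gamma$ and the larger one $\gamma'$. First take $q=1/2$.

Let $X$ be a clique of $m$ agents, each with $d'$ petals of the size corresponding to $\gamma'$. Attach anchors to $w$ of them. Link another agent $Y$ to $W$ members of $X$, and give it $d$ petals of the other size. We let $d\to\infty$, then $d'\to\infty$, then $m\to\infty$.

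Apply Lemma 4 with $Y$ as the only hub. The odds that $Y$ plays $1$ tend to

$$\mathbb E_{\pi_0}[e^{\gamma\hat s_Y}]\big/\mathbb E_{\pi_1}[e^{-\gamma\hat s_Y}].\tag{14}$$

To evaluate these expectations, hold $Y$ fixed and apply Lemma 4 with the members of $X$ as hubs. The rates (13) are then reversible. A pattern has weight $e^{-2\gamma'c}$, where $c$ counts its disagreeing core links.

As $m\to\infty$, the nonconstant patterns have total weight at most $\sum_{0<i<m}\binom mi e^{-2\gamma'i(m-i)}\to0$. So $X$ is unanimous in the limit. It opposes $Y$ with probability $(1+e^{2\gamma'(W-w)})^{-1}$ if $Y$ plays $0$, and $(1+e^{2\gamma'(W+w)})^{-1}$ if $Y$ plays $1$. The limit of (14) is therefore

$$\frac{1+(e^{2\gamma W}-1)/(1+e^{2\gamma'(W-w)})}{1+(e^{2\gamma W}-1)/(1+e^{2\gamma'(W+w)})}.\tag{15}$$

For $W=w\to\infty$, (15) tends to infinity. For fixed $w$ and $W\to\infty$, it tends to $1$, because $\gamma<\gamma'$. Let $H$ have $W=w$ large, and let $H'$ have a much larger $W$. Then $Y$ has accuracy near $1$ in $H$ and near $1/2$ in $H'$.

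Now apply the last assertion of Lemma 4 twice. Up to a factor tending to one, the probability of success is a product of three terms:

- the accuracy of $Y$;
- the probability that $X$ plays $\mathbf 1$ when $Y$ is held at $1$;
- the probability that all petals play $1$ when $X$ and $Y$ are held at $1$.

The second term is near one in both networks, and the third is identical in both. So we can choose finite parameters with $\nu_{H'}(\mathbf 1)<\frac23\nu_H(\mathbf 1)$ and with the required accuracies. These strict inequalities persist for $q$ slightly below $1/2$. Condition (12) implies (3), and Lemma 1 with $(2/3)^k<\varepsilon$ gives the networks.

For the probit rule, $L'(u)=v(u)+v(-u)$, where $v$ is the normal hazard rate. Since $v$ is strictly convex [19], $L$ is strictly convex on $(0,\infty)$. The Gaussian tail gives (12).

For the Laplace rule, $\phi(-u)=e^{-u}/2$ and $L(u)=\log(2e^u-1)$ for $u>0$. This function is strictly concave, with $0<L(u)<2u$. Hence $\gamma_1\ne\gamma_2$ and $0<\gamma_j<J$, which gives (12). ∎

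## VI. Conclusions and future work

Among positive, continuous, nondecreasing choice rules, the guarantee that connectivity always improves coordination holds exactly for the log-linear ones. For every other rule whose switching probability tends to zero for large losses, suitable added links turn near certain success into near certain failure. A designer who relies on this guarantee for arbitrary networks is therefore relying on the exact form of the agents' noise.

Several questions remain open. Our constructions choose the task difficulty, and we do not know which rules make links harmless at a prescribed $q$ far from $1/2$. Theorem 3 fixes the rationality level but controls only the ratio of the success probabilities, and we do not know whether the full conclusion of Theorem 1 holds under its hypotheses. Finally, it would be useful to identify classes of networks in which links help under every choice rule.
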